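\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\bias}{\mathrm{bias}_{D_\tv,\,d}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Bias Through Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Dwork, Hardt, Pitassi, Reingold and Zemel that links
individual fairness to group fairness: the largest bias that a Lipschitz
classifier can have between two groups is at most their Earthmover distance,
with equality when no distance exceeds one. We give a short, self-contained
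proof. Its main step raises some prices once and changes two entries of a
matrix. It needs no linear programming duality, separating hyperplanes, paths
or cycles in graphs, derivatives, or limits of approximate solutions. The only
outside fact used is that a continuous function on a nonempty closed bounded
subset of $\R^n$ has a minimum.
\end{abstract}

\section{Introduction}

In this note, we ask how differently a classifier can treat two groups if it
must treat similar individuals alike. Dwork et al.\ answer this question
exactly~\cite[Theorem~3.3]{DHPRZ}: when distances lie in $[0,1]$, the worst
possible bias is the Earthmover distance between the groups.

The upper bound is easy. The work lies in exhibiting a fair classifier that
attains it. The original proof obtains one from strong duality for linear
programs, together with a lemma, quoted without proof, that converts flows into
couplings. We give a direct argument that uses neither.

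\subsection{Key Elements of Our Proof}

\paragraph{Prices.}
Let members of the first group travel to destinations whose capacities are given
by the second group. A traveler pays the distance traveled plus the price of the
destination. A travel plan is \emph{stable} if, for some prices, everyone goes to
a cheapest destination. A stable plan may violate the capacities.

\paragraph{One extremal choice.}
Take the stable plan that fits the capacities best in the least squares sense. If
some destinations are overfull, raise their prices until one of their visitors is
willing to go to a destination that is not. Moving a little of that visitor's
mass improves the fit. Hence the fit was already perfect.

\paragraph{The classifier.}
Give each individual outcome~$0$ with probability equal to the amount she pays.
This mapping is Lipschitz, and its bias is the Earthmover distance.

\subsection{Related Work}

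The theorem is the finite case of Kantorovich--Rubinstein duality~\cite{KR}.
The statement of our Lemma~\ref{lem:prices} is also classical~\cite{Kan}, as is
the passage from prices to a Lipschitz function, known as the
$c$-transform~\cite[Chapter~5]{Vil}. Proving the upper bound by a coupling is
suggested in~\cite[Remark~3.1]{DHPRZ}. Our contribution is the proof of
Lemma~\ref{lem:prices}, which carries the difficulty. The earlier proofs of this
step that we know fall into four families.

\begin{enumerate}
\item \emph{Convex duality.} One appeals to LP duality~\cite{DHPRZ}, the
Hahn--Banach theorem~\cite{Edw}, or the existence of subgradients~\cite{BLS}.
The prices then come from a general theorem that needs its own proof.

\item \emph{Cyclical monotonicity.} One shows that an optimal coupling has no
improving cycle of any length, and then builds prices by optimizing over chains
of any length~\cite{Roc}, \cite[Chapter~5]{Vil}. Our exchange involves one source
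and two destinations, and the prices never have to be built.

\item \emph{Ascending prices.} The Hungarian method~\cite{Kuh} and its auction
form~\cite{DGS} raise the prices of overdemanded goods, a move that we borrow.
They need augmenting paths or Hall's theorem to find those goods, and then a
termination argument. We read the set off from the signs of the excesses and
make the move once.

\item \emph{Penalization.} Korman, McCann and Seis~\cite{KMS} add a quadratic
penalty to the cost, derive optimality conditions for the relaxed problem, and
extract a limit as the penalty grows. Our argument has no such parameter and
yields an exact solution directly.
\end{enumerate}

The closest work is that of Gei\ss, Klein, Penninger and Rote~\cite{GKPR}, which
builds on~\cite{AHA}. To divide a \emph{continuous} mass among finitely many
sites, they minimize the sum of squared excesses over price vectors, and adjust
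the prices of the fullest sites. Squared surpluses also measure progress in the
market algorithm of Devanur, Papadimitriou, Saberi and Vazirani~\cite{DPSV}. The
idea of combining this objective with price increases is therefore not ours.

The proof in~\cite{GKPR} requires that ties between destinations have measure
zero. On a finite set ties are unavoidable: if the first group is a single
individual, she must be indifferent among all members of the second. We instead
minimize over \emph{plans}, and keep the prices only as a witness of stability.
This allows ties. It also removes the continuity estimate for demand, the
confinement of prices to a cube, and the use of the intermediate value theorem
in~\cite{GKPR}, and it reduces the final estimate to a one-line identity.

\section{Formulation of the Problem}

We use the setting of~\cite{DHPRZ}. Let $V$ be a finite set of individuals with a
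metric $d$, and let $S$ and $T$ be probability distributions on~$V$. Distinct
individuals may be at distance zero.

A classifier $M=\{\mu_x\}_{x\in V}$ assigns to each individual a distribution on
a finite set $A$ of outcomes. It is \emph{$(D_\tv,d)$-Lipschitz} if
$D_\tv(\mu_x,\mu_y)\le d(x,y)$ for all $x,y$, where
$D_\tv(P,Q)=\frac12\sum_a|P(a)-Q(a)|$. Write $\mu_S=\sum_xS(x)\mu_x$.

\begin{definition}[Bias]
The quantity $\bias(S,T)$ is the largest value of $\mu_S(0)-\mu_T(0)$ among
$(D_\tv,d)$-Lipschitz classifiers with $A=\{0,1\}$.
\end{definition}

A classifier with $A=\{0,1\}$ is the same thing as a function
$f\colon V\to[0,1]$, via $f(x)=\mu_x(0)$. The Lipschitz condition then reads
$|f(x)-f(y)|\le d(x,y)$.

\begin{definition}[Plans and Earthmover distance]
A \emph{plan} is a function $h\colon V\times V\to[0,\infty)$ with
$\sum_yh(x,y)=S(x)$ for all~$x$. Its \emph{excess} at $y$ is
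\[
e(y)\defeq\sum_xh(x,y)-T(y)\,.
\]
A \emph{coupling} is a plan whose excess is zero everywhere. The
\emph{Earthmover distance} $d_\EM(S,T)$ is the minimum of
$\sum_{x,y}h(x,y)d(x,y)$ over all couplings.
\end{definition}

The excesses of any plan sum to zero, since $S$ and $T$ have the same total mass.

\section{Relationship between bias and Earthmover distance}

\subsection{Finding the prices}

\begin{definition}[Stable plan]
A plan $h$ is \emph{stable under prices} $p\colon V\to\R$ if it sends mass only to
cheapest destinations, that is,
\begin{equation}\label{eq:stable}
d(x,y)+p(y)\le d(x,z)+p(z)\qquad\text{for all $x,y,z$ with $h(x,y)>0$.}
\end{equation}
It is \emph{stable} if it is stable under some prices.
\end{definition}

\begin{lemma}\label{lem:prices}
There is a stable coupling.
\end{lemma}

\begin{proof}
The plan in which nobody moves is stable under $p=0$. The plans stable under a
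given $p$ are those that vanish outside a certain subset of $V\times V$. There
are finitely many subsets, so the stable plans form a finite union of closed
bounded sets. We may therefore choose a stable plan $h$, with prices $p$, that
minimizes $\sum_ye(y)^2$ among all stable plans.

Suppose $h$ is not a coupling. Then $U=\{y\colon e(y)>0\}$ is neither empty nor
all of $V$, and each of its points receives some mass. Among the triples with
\[
h(x,y)>0,\qquad y\in U,\qquad z\notin U,
\]
fix one for which~\eqref{eq:stable} has the least slack, and raise every price in
$U$ by that slack. Only triples of this form lose slack, so $h$ is stable under
the new prices. For the fixed triple, \eqref{eq:stable} is now an equality, so
$z$ is also a cheapest destination for~$x$.

Move mass $\delta$ from $h(x,y)$ to $h(x,z)$, where
$0<\delta<\min\{h(x,y),e(y)\}$. The result is again a stable plan. Since
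$e(z)\le0$, the sum of squares changes by
\[
(e(y)-\delta)^2+(e(z)+\delta)^2-e(y)^2-e(z)^2
=2\delta\bigl(\delta-e(y)+e(z)\bigr)<0\,.
\]
This contradicts the choice of~$h$.
\end{proof}

\subsection{From prices to a classifier}

\begin{theorem}[{\cite[Theorem~3.3]{DHPRZ}}]\label{thm:main}
For every metric $d$,
\[
\bias(S,T)\le d_\EM(S,T)\,.
\]
Equality holds if $d(x,y)\le1$ for all $x,y\in V$.
\end{theorem}

\begin{proof}
For every classifier $f\colon V\to[0,1]$ and every coupling $h$,
\begin{equation}\label{eq:avg}
\mu_S(0)-\mu_T(0)=\sum_{x,y}h(x,y)\bigl(f(x)-f(y)\bigr)\,.
\end{equation}
If $f$ is Lipschitz, this is at most $\sum_{x,y}h(x,y)d(x,y)$, which proves the
inequality.

Now assume $d\le1$. Take a stable coupling $h$ with prices $p$, and shift all
prices by a constant so that $\min_yp(y)=0$. Put
\[
f(x)\defeq\min_{y\in V}\,\bigl(d(x,y)+p(y)\bigr)\,.
\]
Clearly $f\ge0$, and a destination of price zero shows that $f\le1$. By the
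triangle inequality, replacing $x$ by $x'$ changes each term of the minimum by at
most $d(x,x')$. Hence $f$ is a Lipschitz classifier.

Whenever $h(x,y)>0$, stability gives $f(x)=d(x,y)+p(y)$, while
$f(y)\le d(y,y)+p(y)=p(y)$. Thus $f(x)-f(y)\ge d(x,y)$ for all such pairs,
and~\eqref{eq:avg} yields
\[
\bias(S,T)\ge\sum_{x,y}h(x,y)d(x,y)\ge d_\EM(S,T)\,.\qedhere
\]
\end{proof}

\section{Discussion}

We close with two standard consequences that show the scope of the theorem.

\begin{remark}[More outcomes]
For any finite $A$, any $(D_\tv,d)$-Lipschitz classifier and any coupling~$h$, we
have $\mu_S-\mu_T=\sum_{x,y}h(x,y)(\mu_x-\mu_y)$. The triangle inequality in
$\ell_1$ then gives $D_\tv(\mu_S,\mu_T)\le d_\EM(S,T)$. So statistical parity up to
the Earthmover distance holds for any number of outcomes.
\end{remark}

\begin{remark}[General distances]
Let $d$ be merely nonnegative, symmetric and zero on the diagonal. Let
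$\hat d(x,y)$ be the smaller of $1$ and the shortest-path distance from $x$ to $y$
with edge lengths~$d$. Then $\hat d$ is a metric in our sense and
$\hat d\le\min\{d,1\}$. Summing along paths shows that a function
$f\colon V\to[0,1]$ is Lipschitz for $d$ exactly when it is Lipschitz for
$\hat d$. Theorem~\ref{thm:main} applied to $\hat d$ therefore gives
$\bias(S,T)=\hat d_\EM(S,T)$.
\end{remark}

\begin{thebibliography}{DHPRZ12}

\bibitem[AHA98]{AHA}
Franz Aurenhammer, Friedrich Hoffmann, and Boris Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem[BLS09]{BLS}
Mathias Beiglb\"ock, Christian L\'eonard, and Walter Schachermayer.
On the duality theory for the Monge--Kantorovich transport problem.
arXiv:0911.4475, 2009.

\bibitem[DGS86]{DGS}
Gabrielle Demange, David Gale, and Marilda Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy}, 94(4):863--872, 1986.

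\bibitem[DPSV08]{DPSV}
Nikhil Devanur, Christos Papadimitriou, Amin Saberi, and Vijay Vazirani.
Market equilibrium via a primal--dual algorithm for a convex program.
\emph{Journal of the ACM}, 55(5), 2008.

\bibitem[DHPRZ12]{DHPRZ}
Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel.
Fairness through awareness.
In \emph{Proc.\ 3rd ITCS}, 2012. arXiv:1104.3913.

\bibitem[Edw10]{Edw}
D.~A. Edwards.
A simple proof in Monge--Kantorovich duality theory.
\emph{Studia Mathematica}, 200(1), 2010.

\bibitem[GKPR13]{GKPR}
Darius Gei\ss, Rolf Klein, Rainer Penninger, and G\"unter Rote.
Optimally solving a transportation problem using Voronoi diagrams.
\emph{Computational Geometry}, 46, 2013. arXiv:1206.3057.

\bibitem[Kan42]{Kan}
L.~V. Kantorovich.
On the translocation of masses.
\emph{C.~R. (Doklady) Acad.\ Sci.\ URSS}, 37:199--201, 1942.

\bibitem[KR58]{KR}
L.~V. Kantorovich and G.~Sh. Rubinstein.
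On a space of completely additive functions.
\emph{Vestnik Leningrad.\ Univ.}, 13(7):52--59, 1958.

\bibitem[KMS13]{KMS}
Jonathan Korman, Robert~J. McCann, and Christian Seis.
A penalization approach to linear programming duality with application to
capacity constrained transport.
arXiv:1309.3022, 2013.

\bibitem[Kuh55]{Kuh}
Harold~W. Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem[Roc66]{Roc}
R.~Tyrrell Rockafellar.
Characterization of the subdifferentials of convex functions.
\emph{Pacific Journal of Mathematics}, 17:497--510, 1966.

\bibitem[Vil09]{Vil}
C\'edric Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}
\end{document}
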